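# Optimal Computing for Independence Tests with Unknown Marginals in the Real-Arithmetic Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance covariance of two real variables can be computed in $O(n\log n)$ steps. We ask how many steps any test of independence needs, whatever statistic it uses. A step is an arithmetic operation, a square root or a comparison on real numbers, and randomization is free. The data have fixed total dimension $d$, unknown continuous marginals, and a bounded copula density whose departure from independence is Hölder smooth of known order $s$. For odd $d$ we assume $s>1/4$. Detecting a departure of $L_2$ size $\varepsilon$ takes on the order of $N=\varepsilon^{-2-d/(2s)}$ observations. We prove that, with $n\ge CN$ observations available, the least number of steps has order
$$\frac{N^2\log N}{\min\{n,\,N\sqrt{\log N}\}}.$$
Tests of optimal sample size therefore need order $N\log N$ steps. The fastest tests take order $N\sqrt{\log N}$ steps and must use more data. We also show that the bivariate distance covariance of ranks can be approximated to within $o_P(1/n)$ under independence, uniformly in the marginals, if and only if the budget is superlinear in $n$. No complexity conjecture is used.

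## 1. Introduction

Distance covariance (Székely, Rizzo and Bakirov 2007) detects every form of dependence between variables with finite means. Huo and Székely (2016) reduced its cost for real variables from $O(n^2)$ to $O(n\log n)$. Later work has lowered the cost of multivariate versions (Huang and Huo 2017), of permutation calibration (Domingo-Enrich, Dwivedi and Mackey 2025), and of minimax optimal two-sample tests (Choi, Pandey and Sarkar 2026). These are upper bounds. They leave open whether some other statistic could do the same job at the linear cost of Pearson's correlation.

The number of *observations* needed to test independence is well understood (Berrett, Kontoyiannis and Samworth 2021; Kim, Balakrishnan and Wasserman 2022). This paper determines the number of *operations*, for smooth copulas with unknown marginals, in the algebraic computation tree model of Ben-Or (1983). The classical $n\log n$ bounds in this model, including the randomized ones of Grigoriev (1999), concern exact questions such as whether two inputs coincide. They do not apply directly to a test, which may err on a constant fraction of its continuous inputs. We know of no earlier superlinear lower bound for our problem.

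The main idea is to exploit the unknown marginals. We raise half of the coordinates to a large power and the other half to a much larger one, which leaves the copula unchanged. In the limit, any algorithm with $T$ steps acts on the two halves of the data through a partition into $e^{O(T)}$ product sets. We then bound the information in such a partition, accurately enough to obtain the exact power of the logarithm. Moran, Snir and Manber (1985) also used specially chosen inputs to simplify decision trees for order-invariant problems, and the limit we take is the logarithmic limit of Bergman (1971).

Section 2 describes the problem and the model. Section 3 proves the lower bound, and Section 4 gives a matching algorithm. Section 5 returns to distance covariance, and Section 6 concludes. The algorithm listing and the longer proofs are in the Appendix.

## 2. A Review of the Testing Problem

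Let $X\in\mathbb R^p$ and $Y\in\mathbb R^q$, and put $d=p+q$. Every coordinate has a continuous distribution function, which is otherwise arbitrary and unknown. Applying these functions coordinatewise gives a vector $W\in[0,1]^d$. Its density $\gamma$ is the copula density. Let $\gamma_X$ and $\gamma_Y$ be the densities of its two blocks, and put
$$D=\gamma-\gamma_X\otimes\gamma_Y .$$

Fix $s>0$, $L>0$ and $B>1$. We assume that $\gamma\le B$ and that $D$ is $(s,L)$-Hölder. This means that its derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, and that those of top order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

**Definition 2.1.** An *$\varepsilon$-test* uses i.i.d. copies of $(X,Y)$. For every distribution as above, it rejects with probability at most $1/3$ if $D=0$, and at least $2/3$ if $\|D\|_2\ge\varepsilon$.

**Definition 2.2.** A *deterministic algorithm* is a finite tree. Each internal node does one of the following:

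- it reads the next observation;
- it applies $+,-,\times,\div$ or $\sqrt{\ }$ to earlier values or real constants, never dividing by zero or taking the root of a negative number;
- it branches on the sign of an earlier value.

Each leaf outputs a decision or a value. The *cost* is the depth of the tree. A *randomized algorithm* of cost $T$ is a measurable mixture of trees of depth at most $T$.

The tree may depend on all parameters of the problem. The algorithm of Huo and Székely fits this model. Rounding, logarithms and access to binary digits are not unit-cost operations.

Let $T^*(n,\varepsilon)$ be the least cost of a randomized $\varepsilon$-test that reads at most $n$ observations. Put
$$N=\varepsilon^{-2-d/(2s)} .$$
Positive constants $c$ and $C$ depend only on $p,q,s,L,B$ and may change from line to line. We always take $\varepsilon$ sufficiently small.

## 3. The Lower Bound: Reformulation and Relation to Product Partitions

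### 3.1 Reformulation

The first lemma describes an algorithm on inputs of very different magnitudes.

**Lemma 3.1.** *Consider a deterministic algorithm of cost $T$ with $m$ real inputs. There are at most $e^{C(T+m)}$ disjoint open polyhedral cones covering almost all of $\mathbb R^m$, and a leaf for each cone, with the following property. For almost every $t$ in a cone, the input $(e^{Mt_1},\dots,e^{Mt_m})$ reaches that leaf for all large $M$.*

The proof is in the Appendix.

Split the $d$ coordinates into two nonempty groups, which need not be those of $X$ and $Y$. Write the sample as $W_i=(U_i,V_i)$, and put $U=(U_i)_{i\le n}$ and $V=(V_i)_{i\le n}$. An *$R$-partition* divides the sample space, up to a null set, into at most $e^R$ measurable sets of the form $\{U\in\mathcal A,\ V\in\mathcal B\}$. We write $\Pi$ for the piece containing the sample.

**Theorem 3.2.** *Apply a deterministic algorithm of cost $T\ge n$ to the data $(U_i^{M},V_i^{M/M'})_{i\le n}$, with coordinatewise powers. Let $M\to\infty$ and then $M'\to\infty$ through the integers. Almost everywhere, the leaf reached has a limit. This limit is constant on the pieces of an $R$-partition with $R\le CT$.*

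*Proof.* Apply Lemma 3.1 with $t=(\log U,(\log V)/M')$. Each cone is defined by finitely many inequalities
$$a\cdot\log U+b\cdot\log V/M'>0.$$
For almost every sample and all large $M'$, such an inequality is equivalent to $a\cdot\log U>0$ if $a\ne0$, and to $b\cdot\log V>0$ if $a=0$. Each cone thus becomes a product set. ∎

The transformed data have the same copula as $W$, so an $\varepsilon$-test meets its error bounds for all $M$ and $M'$. By dominated convergence, the limiting decision rule meets them too. This holds for randomized tests as well, with one partition for each tree.

### 3.2 The Information in a Product Partition

In this subsection, $Q$ is a law under which the pairs $(U_j,V_j)$ are independent with densities $1+D_j$. We assume that $|D_j|\le1/2$ and that $D_j$ integrates to zero in each of its two arguments. Let $P$ be the uniform law and $\Pi$ an $R$-partition. Mutual information is computed under $Q$. Put $G_j=(U_{<j},V_{>j})$ and $\operatorname{Ent}f=\int f\log f$.

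**Lemma 3.3.** *We have*
$$\mathrm{KL}(Q_\Pi\|P_\Pi)\le\sum_j\big[I(U_j;V_j)-I(U_j;V_j\mid\Pi,G_j)\big].\tag{3.1}$$
*There are probability weights $w_\pi$ and densities $f_\pi,g_\pi$, depending on $j$ and $G_j$, such that*
$$Q(\Pi=\pi\mid U_j=u,V_j=v,G_j)=w_\pi f_\pi(u)g_\pi(v)$$
*and*
$$\sum_jE\sum_\pi w_\pi(\operatorname{Ent}f_\pi+\operatorname{Ent}g_\pi)\le4R.\tag{3.2}$$

This decomposition follows Liu, Cuff and Verdú (2017) and Hadar, Liu, Polyanskiy and Shayevitz (2019), who treat communication protocols. The Appendix proves it for partitions.

The next lemma supplies the logarithmic factor. Let $\|\cdot\|_{\rm op}$ be the norm of a kernel acting on $L_2$, and let
$$\|F\|_\square=\sup_{|f|,|g|\le1}\Big|\iint f(u)F(u,v)g(v)\,du\,dv\Big|.$$

**Lemma 3.4.** *For any bounded functions $F_j\ge D_j^2$ and any numbers $r\ge0$ and $\Lambda\ge e^2$,*
$$\mathrm{KL}(Q_\Pi\|P_\Pi)\le\frac{CrR}{\log\Lambda}+C\Lambda^2\sum_j\big(\|D_j\|_{\rm op}^2+\|F_j-r\|_\square\big).$$

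When the dependence is spread evenly, the second term is small. A partition must then spend about $\log\Lambda$ on each observation from which it learns. The proof is in the Appendix.

### 3.3 Application to Smooth Copulas

We use a random perturbation in the manner of Ingster (1987). Fix a smooth nonzero $\varphi$ supported in $(0,1)$, with $|\varphi|\le1$ and $\varphi(1-x)=-\varphi(x)$. Divide the cube into $K=k^d$ cells indexed by $a\in\{0,\dots,k-1\}^d$. Put
$$\varphi_a(w)=\prod_{i=1}^d\varphi(kw_i-a_i),\qquad D_\sigma=\delta\sum_a\sigma_a\varphi_a,\qquad\delta=\delta_0k^{-s}.$$
Let $\sigma$ be uniform on $[-1,1]^K$. For a small constant $\delta_0$, the copula density $1+D_\sigma$ satisfies the assumptions of Section 2, with $D=D_\sigma$.

Take $k=\lfloor c\,\varepsilon^{-1/s}\rfloor$ with $c$ small. Then $\|D_\sigma\|_2\ge\varepsilon$ whenever $\sum_a\sigma_a^2\ge K/4$, which has probability tending to one. Moreover, $\sqrt K/\delta^2\asymp N$.

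Let $U_i$ consist of the first $\lfloor d/2\rfloor$ coordinates of $W_i$. Put $K_1=k^{\lfloor d/2\rfloor}$ and $K_2=k^{\lceil d/2\rceil}$.

**Lemma 3.5.** *Draw $\sigma$, and then $m$ observations from $1+D_\sigma$. There is a vector $\tilde\sigma$, uniform on $[-1,1]^K$ and independent of these observations, with the following property. For $D=2D_{\sigma-\tilde\sigma}$ there are a random function $F\ge D^2$ and a number $r\le Cm/N^2$ such that $E\|D\|_2^2\le r$ and*
$$E\|D\|_{\rm op}^2+E\|F-r\|_\square\le\frac{Cm}{N^2}\,\rho_m,\qquad\rho_m=\Big(\frac1{K_1}+\frac{K_2}m\Big)^{1/2}.$$

The proof is in the Appendix.

**Theorem 3.6.** *Suppose that $d$ is even or $s>1/4$. Every randomized $\varepsilon$-test of cost $T$ that reads at most $n$ observations satisfies*
$$n\ge cN\qquad\text{and}\qquad T\min(n,T)\ge cN^2\log N .$$

*Proof.* At most $T$ observations are read. At the price of constant factors, we may therefore assume that $n\le T$ and that $n$ is a power of two.

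For $m=1,2,4,\dots,n$, define a law $H_m$ as follows. Split the sample into blocks of size $m$, and draw each block from $1+D_\sigma$ with its own independent $\sigma$. Then $H_1$ is the uniform law and $H_n$ is the mixture of alternatives. By Theorem 3.2, some $R$-partition with $R\le CT$ has total variation distance at least $1/4$ between its laws under $H_1$ and $H_n$. Let $\mathrm{KL}_m$ be the divergence of its law under $H_{2m}$ from its law under $H_m$.

We generate $H_{2m}$ and $H_m$ together. In each block of size $2m$, draw the first half from $1+D_\sigma$ and form $\tilde\sigma$ by Lemma 3.5. For each observation in the second half, toss a fair coin.

- On heads, draw it from $1+2D_{\tilde\sigma}$ in both experiments.
- On tails, draw it from $1+2D_{\sigma-\tilde\sigma}$ in the first experiment, and uniformly in the second.

Averaging over the coin gives $1+D_\sigma$ in the first experiment and $1+D_{\tilde\sigma}$ in the second. The experiments thus have laws $H_{2m}$ and $H_m$.

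Everything except the tails observations has the same law in both experiments, so we condition on it. What remains is an $R$-partition in the setting of Section 3.2, since $|2D_{\sigma-\tilde\sigma}|\le4\delta\le1/2$. Convexity of the divergence and Lemmas 3.4 and 3.5 give
$$\mathrm{KL}_m\le\frac{Cm}{N^2}\Big(\frac R{\log\Lambda}+n\Lambda^2\rho_m\Big).\tag{3.3}$$
Revealing the tails observations completely, and using $\operatorname{Ent}(1+D)\le\|D\|_2^2$, gives
$$\mathrm{KL}_m\le Cmn/N^2.\tag{3.4}$$

By Pinsker's inequality, $1/4\le\sum_m\sqrt{\mathrm{KL}_m}$, where $m$ runs over the powers of two below $n$. With (3.4), this yields $n\ge cN$.

The assumption on $s$ provides $\kappa\in(0,1]$ with $N/K_2\ge ck^{2\kappa}$. Take $\Lambda=k^{\kappa/8}$. For $m\ge Nk^{-\kappa}$ we have $\Lambda^2\rho_m\le Ck^{-\kappa/4}\le C/\log N$. Use (3.3) for these $m$ and (3.4) for the others. Summing the two geometric series gives
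$$\frac14\le C\Big(\frac{nT}{N^2\log N}\Big)^{1/2}+C\Big(\frac n{Nk^\kappa}\Big)^{1/2}.$$
If $nT>N^2\log N$, we are done. Otherwise $n\le N\sqrt{\log N}$, so the last term tends to zero and $nT\ge cN^2\log N$. ∎

## 4. Fast Algorithm

The algorithm discards most observations after two comparisons. It keeps those whose first coordinate lies in a short interval, and sorts only these. Andoni, Malkin and Nosatzki (2019) restricted one marginal in a similar way to trade samples for communication. Since the dependence may be concentrated in a few intervals, we distribute the effort by Levin's multiscale strategy (see Goldreich 2014).

For powers of two $k\le k_*$, we use nested grids with $k$ intervals in each coordinate. Call the grids *regular* if every interval at level $k$ has marginal probability between $1/(2k)$ and $2/k$. The next two lemmas assume regular grids.

Fix a power of two $J\le\log N$. The $J$ intervals of the first coordinate cut the copula cube into *slabs*. For a slab $S$, put $e(S)=|S|^{-1}\int_SD^2$. Define
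$$A_l=\frac{2^l\varepsilon^2}{4(l+1)^2},\qquad l=0,\dots,\log_2J .$$

**Lemma 4.1.** *If $\|D\|_2\ge\varepsilon$, then for some $l$ at least $2^{-l}J$ slabs have $e(S)\ge A_l$.*

*Proof.* We have $\sum_Se(S)\ge J\varepsilon^2/2$. Arrange the values $e(S)$ in decreasing order. If the claim fails, the value in position $2^{-l}J$ is below $A_l$ for every $l$. Grouping the positions dyadically bounds the sum by $\sum_l2^{-l}JA_l\le\pi^2J\varepsilon^2/24$, a contradiction. ∎

Let $k_l$ be the least power of two above $CA_l^{-1/(2s)}$, for a large constant $C$, and let $k_*=\max_lk_l$. Put
$$m_l=\big\lceil C'(k_l^d/J)^{1/2}/A_l\big\rceil,$$
for another large constant $C'$.

**Lemma 4.2.** *The subroutine SlabTest$(S,l)$ reads $O(Jm_l)$ observations and has cost $O(Jm_l+m_l\log N)$. It rejects with probability at most $1/4$ if $D=0$, and at least $3/4$ if $e(S)\ge A_l$.*

The subroutine and the proof are in the Appendix. We can now state the main result.

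**Theorem 4.3.** *In the setting of Section 2, suppose that $d$ is even or $s>1/4$. For all sufficiently small $\varepsilon$ and all $n\ge CN$,*
$$T^*(n,\varepsilon)\asymp\frac{N^2\log N}{\min\{n,\,N\sqrt{\log N}\}} .$$
*The upper bound holds for every $s>0$ and every $d\ge2$.*

*Proof.* Theorem 3.6 gives both $T\ge cN^2\log N/n$ and $T\ge cN\sqrt{\log N}$. This is the lower bound.

For the upper bound we use Algorithm 1. Its grids are regular with probability at least $0.99$, by Chernoff's bound for uniform order statistics. Building them costs $O(k_*\log^2k_*)=O(N)$.

If $D=0$, the rejection probability is at most $0.01+\sum_l3\cdot2^l4^{-l}/100\le0.07$. If $\|D\|_2\ge\varepsilon$, consider the level $l$ of Lemma 4.1. A slab with $e(S)\ge A_l$ is drawn with probability at least $1-e^{-3}$. The algorithm therefore rejects with probability above $0.9$.

Since $m_l=O(J^{-1/2}A_l^{-1-d/(4s)})$, we have
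$$\sum_l2^l(l+1)m_l\le\frac{CN}{\sqrt J}\sum_l(l+1)^C\,2^{-ld/(4s)}\le\frac{CN}{\sqrt J}.$$
The algorithm thus reads $O(N\sqrt J)$ observations. Its cost is $O(N\sqrt J+N\log N/\sqrt J)=O(N\log N/\sqrt J)$. Choose the largest power of two $J\le\log N$ for which at most $n$ observations are read. ∎

For example, take two real variables with a Lipschitz copula density. They can be tested with $O(\varepsilon^{-3})$ observations, and the optimal cost is then of order $\varepsilon^{-3}\log(1/\varepsilon)$. With unlimited data it is of order $\varepsilon^{-3}\sqrt{\log(1/\varepsilon)}$.

More generally, under the assumptions of the theorem, the smallest departure detectable in $T$ steps has order
$$\big(\sqrt{\log T}/T\big)^{2s/(4s+d)}.$$

## 5. Distance Covariance of Ranks

Let $p=q=1$, $a_{ij}=|x_i-x_j|$ and $b_{ij}=|y_i-y_j|$, and let a dot denote summation over an index. The statistic computed by Huo and Székely is
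$$\Omega_n=\frac{\sum_{i\ne j}a_{ij}b_{ij}}{n(n-3)}-\frac{2\sum_ia_{i\cdot}b_{i\cdot}}{n(n-2)(n-3)}+\frac{a_{\cdot\cdot}b_{\cdot\cdot}}{n(n-1)(n-2)(n-3)}.$$
Let $\Omega_n^*$ be its distribution-free version, in which each value is replaced by its rank divided by $n$. Under independence it fluctuates on the scale $1/n$. An approximation with error $o_P(1/n)$ therefore gives asymptotically the same test.

**Theorem 5.1.** *For a sequence of budgets $T_n$, the following are equivalent.*

1. *$T_n/n\to\infty$.*
2. *For all large $n$ there is a randomized algorithm of cost at most $T_n$, acting on a sample of size $n$, whose output $S_n$ satisfies $n(S_n-\Omega_n^*)\to0$ in probability, uniformly over independent $X,Y$ with continuous distribution functions.*

The proof is in the Appendix. For this purpose the factor $\log n$ can be replaced by any divergent sequence, but not by a constant.

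## 6. Conclusion

In the setting of Theorem 4.3, no choice of statistic improves on the cost of sorting unless the sample is enlarged. A larger sample saves a factor of at most order $\sqrt{\log N}$, and this saving is attained by an algorithm that only compares data values.

The lower bounds use both the model and the unknown marginals. The difficult marginals are powers of a uniform variable, with exponents that depend on the algorithm and may be very large. If the marginals are known to be uniform and rounding has unit cost, observations can be binned directly and our bounds do not apply. The lower bound for odd $d$ with $s\le1/4$ remains open.

## Appendix A. Algorithms

**Algorithm 1: Fast test of independence.**

*Inputs:* the problem parameters, and a power of two $J\le\log N$.

1. Read $hk_*$ observations, where $h=\lceil C\log k_*\rceil$. Cut each coordinate into $k_*$ intervals at every $h$-th order statistic. Merge neighboring intervals to obtain the coarser grids.
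2. For $l=0,\dots,\log_2J$, draw $3\cdot2^l$ slabs independently and uniformly.
3. For each drawn slab $S$, take the majority of $O(l+1)$ independent runs of SlabTest$(S,l)$. Use enough runs to reduce an error probability of $1/4$ to $4^{-l}/100$.
4. Reject if any majority rejects.

**Algorithm 2: SlabTest$(S,l)$.**

1. Read $CJm_l$ new observations and keep the first $4m_l$ that fall in $S$. If there are too few, accept.
2. In half of those kept, replace $Y$ by the $Y$ of a new observation.
3. Locate each point in the grid of level $k_l$ by binary search.
4. Form the cell frequencies $\hat\mu_1,\hat\mu_2$ of two groups of $m_l$ unchanged points, and $\hat\nu_1,\hat\nu_2$ of two groups of $m_l$ changed points.
5. Compute $Z=\langle\hat\mu_1-\hat\nu_1,\hat\mu_2-\hat\nu_2\rangle$ by sorting the cell indices. Reject if $Z>c_0A_lJ/(2k_l^d)$, with $c_0$ as in the proof of Lemma 4.2.

## Appendix B. Proofs

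### Proof of Lemma 3.1

We use three known facts.

- **(F1)** A subset of $\mathbb R^m$ decided by an algorithm of cost $T$ has at most $e^{C(T+m)}$ connected components (Ben-Or 1983).
- **(F2)** The gradient of a function computed by $T$ operations without branching can be computed by $O(T)$ operations (Baur and Strassen 1983). The chain-rule proof also covers square roots of positive values.
- **(F3)** For a semialgebraic family of sets there is a number $K_0$ with the following property. Any two points in one component of any member are joined in that member by a semialgebraic path whose coordinates each have at most $K_0$ monotone pieces.

Fact (F3) follows from Hardt's triviality theorem (Bochnak, Coste and Roy 1998, Section 9.3). Trivialize the family, triangulate the finitely many model fibers, and join points there by boundedly many segments. The images of these segments form a semialgebraic family, so they have boundedly many monotone pieces.

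*Step 1: types.* Call $t$ *generic* if its coordinates are linearly independent over $\mathbb Q$. Almost every $t$ is generic. For such $t$, let $\mathbb H_t$ be the field of Hahn series $\sum_{\alpha\in\mathbb Q^m}c_\alpha x^\alpha$ with real coefficients. These are the series in which every nonempty subset of the support has an element maximizing $\alpha\cdot t$. Ordered by the sign of the leading coefficient, $\mathbb H_t$ is a real closed field.

The sign of a polynomial in $\mathbb H_t$ is its sign at $e^{Mt}$ for large $M$. By quantifier elimination, we obtain:

> $(*)$ A semialgebraic condition holds for $(x_1,\dots,x_m)$ in $\mathbb H_t$ if and only if it holds at $e^{Mt}$ for all large $M$.

Run the algorithm in $\mathbb H_t$ on $x_1,\dots,x_m$. By $(*)$, it reaches the leaf that $e^{Mt}$ eventually reaches. The *type* of $t$ consists of this leaf, the signs of all values computed on the way, and the leading exponents of the nonzero values.

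*Step 2: convexity.* Let $t^1,\dots,t^h$ have the same type, and let $t$ be a generic convex combination of them. We show by induction along the path that each computed value has the same coefficients in $\mathbb H_{t^1},\dots,\mathbb H_{t^h}$ and $\mathbb H_t$.

If a series is common to these fields and $\alpha$ leads for every $t^i$, then $\alpha$ also leads for $t$. Signs and branches therefore agree. The coefficient formulas for sums and products do not involve $t$. For inverses and square roots, write $g=c_\alpha x^\alpha(1+w)$ and expand in the binomial series. Each coefficient of the result is a finite sum that depends only on $g$ and $\alpha$. This completes the induction, and $t$ has the same type as the $t^i$.

*Step 3: counting.* There are at most $9^T$ choices of leaf and signs. Fix one. Replace every value of sign zero by the constant $0$, and let $g_1,g_2,\dots$ be the other values. They are analytic on the open set $\mathcal O\subset(0,\infty)^m$ where they successively have the prescribed signs.

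Take any finite collection of distinct types with this leaf and these signs, and one representative $t$ of each. The types differ in their leading exponents $(\alpha_l)$. Choose real vectors $\omega$ and $a$ for which the numbers $\sum_l\omega_l\,a\cdot\alpha_l$ are distinct for these types. Put
$$\partial=\sum_ia_ix_i\partial_i,\qquad\psi=\sum_l\omega_l\frac{\partial g_l}{g_l}.$$
Differentiating the program step by step computes $\psi$ in $O(T+m)$ operations. By (F2), all the functions $x_i\partial_i\psi$ can be computed within the same bound.

On $\mathbb H_t$, the termwise map $x^\alpha\mapsto\alpha_ix^\alpha$ is a derivation. These programs therefore compute termwise derivatives there. Hence, in $\mathbb H_t$, the series $\psi-\sum_l\omega_l\,a\cdot\alpha_l$ and $x_i\partial_i\psi$ contain only exponents with negative inner product with $t$. They are all bounded in absolute value by some $x^\beta$ with $\beta\cdot t<0$. By $(*)$, their values at $e^{Mt}$ are exponentially small in $M$.

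Let $b$ exceed all $|t_i|$ among the representatives. For large $M$, every point $e^{Mt}$ lies in
$$\mathcal S_M=\{x\in\mathcal O:\ e^{-bM}<x_i<e^{bM},\ |x_i\partial_i\psi(x)|<M^{-2}\text{ for all }i\}.$$
These sets belong to one semialgebraic family, with parameters $e^{bM}$ and $M^{-2}$. Along a path given by (F3), $\psi$ changes by at most
$$\sum_i\int|x_i\partial_i\psi|\,|d\log x_i|\le mK_0\cdot2bM\cdot M^{-2}\longrightarrow0 .$$
The values $\psi(e^{Mt})$ have distinct limits. For large $M$, the points $e^{Mt}$ thus lie in distinct components of $\mathcal S_M$. Membership in $\mathcal S_M$ is decided at cost $O(T+m)$, so (F1) bounds their number by $e^{C(T+m)}$. The total number of types obeys a bound of the same form.

*Step 4: cones.* Types are invariant under positive scaling. By Step 2, their convex hulls are cones with disjoint interiors. They are finite in number and cover almost all of $\mathbb R^m$. Discard those with empty interior, and separate each remaining pair by a hyperplane through the origin. Replace each cone by the intersection of its open half-spaces. The new cones are disjoint and contain the interiors of the old ones, so they agree with them up to null sets. ∎

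### Proof of Lemma 3.3

We have $\mathrm{KL}(Q\|P)=I(U;V)$. Given $\Pi$, the vectors $U$ and $V$ are independent under $P$. Mutual information is the least divergence from a product law, so the chain rule gives
$$\mathrm{KL}(Q_\Pi\|P_\Pi)\le I(U;V)-I(U;V\mid\Pi).$$
Also $I(U;V)=\sum_jI(U_j;V_j)$, and
$$I(U;V\mid\Pi)=\sum_jI(U_j;V\mid\Pi,U_{<j})\ge\sum_jI(U_j;V_j\mid\Pi,G_j).$$
This proves (3.1).

Given $G_j$, the three objects $U_{>j}$, $V_{<j}$ and $(U_j,V_j)$ are independent. Each piece is a product set, so its conditional probability factors as stated.

Fix $G_j$, and regard this conditional probability as a channel from $(U_j,V_j)$ to $\Pi$. The quantity
$$I(U_j;\Pi\mid V_j)+I(V_j;\Pi\mid U_j)$$
is nonnegative and concave in the input law. For the uniform input it equals $\sum_\pi w_\pi(\operatorname{Ent}f_\pi+\operatorname{Ent}g_\pi)$. Since $1+D_j$ is the average of the densities $1$ and $1+2D_j$, this is at most twice its value under $Q$.

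Finally, $V_{<j}$ is independent of $U_j$ given $(V_j,G_j)$. Hence
$$\sum_jI(U_j;\Pi\mid V_j,G_j)\le\sum_jI(U_j;\Pi\mid U_{<j},V)=I(U;\Pi\mid V)\le R .$$
The same bound holds with $U$ and $V$ exchanged and the order of the indices reversed. This proves (3.2). ∎

### Proof of Lemma 3.4

Fix $j$ and $G_j$, and omit indices. Let $D$ also denote the integral operator with kernel $D$, and $D^*$ its adjoint. Put $z=\langle f,Dg\rangle$, so that $|z|\le1/2$. Since $\sum_\pi w\,f\otimes g=1$, we have $\sum_\pi wz=0$.

Under $Q$, the piece $\pi$ has probability $w(1+z)$. Given $\pi$, the pair $(U_j,V_j)$ has density $(f\otimes g)(1+D)/(1+z)$, with marginals
$$f'=\frac{f\,(1+Dg)}{1+z},\qquad g'=\frac{g\,(1+D^*f)}{1+z}.$$
The Donsker–Varadhan inequality, with test function $\log(1+D)$, gives
$$I(U_j;V_j\mid\pi)\ge E[\log(1+D)\mid\pi]-\langle f',Dg'\rangle .$$
The first term on the right averages to $I(U_j;V_j)$. Given $G_j$, the $j$-th summand of (3.1) is therefore at most $\sum_\pi w(1+z)\langle f',Dg'\rangle$.

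Put $a=\int f(Dg)^2$ and $b=\int g(D^*f)^2$. Expanding and using $|D|\le1/2$, we get
$$(1+z)^2\langle f',Dg'\rangle\le z+a+b+\tfrac12\sqrt{ab}.$$
Since $z/(1+z)\le z$, the summand is at most $\frac52\sum_\pi w(a+b)$.

Let $f_0=f\mathbf 1\{f\le\Lambda\}$ and $f_1=f-f_0$, and define $g_0,g_1$ likewise. By Cauchy–Schwarz,
$$\begin{aligned}a&\le\int f_1(Dg)^2+2\int f_0(Dg_1)^2+2\int f_0(Dg_0)^2\\&\le2\iint(f\otimes g-f_0\otimes g_0)F+2\Lambda^2\|D\|_{\rm op}^2 .\end{aligned}$$
The same bound holds for $b$.

Put $h=1-\sum_\pi w\,f_0\otimes g_0$. The function $x\log x-x+1$ is nonnegative, and it is at least $\frac12x\log\Lambda$ for $x>\Lambda$. Thus $\int f_1\le2\operatorname{Ent}f/\log\Lambda$, and similarly for $g_1$. Consequently,
$$\begin{aligned}\iint hF&=r\iint h+\iint h\,(F-r)\\&\le\frac{2r}{\log\Lambda}\sum_\pi w(\operatorname{Ent}f+\operatorname{Ent}g)+(1+\Lambda^2)\|F-r\|_\square .\end{aligned}$$
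Average over $G_j$, sum over $j$, and apply (3.2). ∎

### Proof of Lemma 3.5

The cells into which the observations fall are uniform and independent of $\sigma$. Let $n_a$ be the count in cell $a$. Given the observations, the $\sigma_a$ are independent. The posterior density of $\sigma_a$ is proportional to $e^{\ell(\tau)}$ on $[-1,1]$, where
$$\ell(\tau)=\sum_{W_i\text{ in cell }a}\log(1+\delta\tau\xi_i),\qquad\xi_i=\varphi_a(W_i).$$
Let $\Phi_a$ be the posterior distribution function, and put $\tilde\sigma_a=2\Phi_a(\sigma_a)-1$. Then $\tilde\sigma$ is uniform and independent of the observations.

Put $\Delta=\sigma-\tilde\sigma$. Given the counts, its entries are independent. They are also symmetric: negating $\sigma_a$ and reflecting one coordinate within cell $a$ preserves the joint law and negates $\Delta_a$.

The ratio of posterior to prior density is at least $e^{-\operatorname{osc}\ell}$, where $\operatorname{osc}\ell=\max\ell-\min\ell$. Hence $|\Delta_a|\le2\min(1,\operatorname{osc}\ell)$. Given $\sigma_a$, the $\xi_i$ in cell $a$ are i.i.d., bounded by one, and have mean at most $\delta$ in absolute value. Let $\zeta$ be their centered sum. Since $0\le x-\log(1+x)\le x^2$ for $|x|\le1/2$, we have
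$$\operatorname{osc}\ell\le2\delta|\zeta|+3\delta^2n_a .$$
Therefore $|\Delta_a|\le4\delta|\zeta|+2\delta\sqrt{3n_a}$. It follows that
$$E(\Delta_a^4\mid\text{counts})\le C\delta^4n_a^2,\qquad E(\Delta_a^2\mid\text{counts})\le C_1\delta^2n_a .\tag{B.1}$$

View $\Delta$ as a $K_1\times K_2$ matrix. In $E\operatorname{tr}(\Delta\Delta^{\mathsf T})^2$, only the terms $\Delta_a^2\Delta_{a'}^2$ with $a,a'$ in a common row or column survive. The row and column counts are binomial, so (B.1) gives
$$E\|\Delta\|_{\rm op}^4\le C\delta^4(m^2/K_1+m).$$
Now $\|D\|_{\rm op}\le2\delta\|\Delta\|_{\rm op}/\sqrt K$ and $\delta^4/K\asymp N^{-2}$. This gives the bound on $E\|D\|_{\rm op}^2$.

Put $\eta_a=\Delta_a^2-E(\Delta_a^2\mid\text{counts})$. Let $F$ equal $4\delta^2(\eta_a+C_1\delta^2n_a)$ on cell $a$, and let $r=4C_1\delta^4m/K$. Then $F\ge D^2$ and $E\iint F=r$. Moreover,
$$\|F-r\|_\square=\frac{4\delta^2}K\max_\chi\Big|\sum_a\chi_a\big[\eta_a+C_1\delta^2(n_a-m/K)\big]\Big|,$$
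where $\chi$ runs over the at most $2^{K_1+K_2}$ sign matrices of rank one.

Apply symmetrization and the maximal inequality for sub-Gaussian variables twice. For the conditionally independent, centered $\eta_a$, they give
$$E\max_\chi\Big|\sum_a\chi_a\eta_a\Big|\le C\Big(K_2\sum_aE\eta_a^2\Big)^{1/2}\le C\delta^2\sqrt{K_2(m^2/K+m)}=C\delta^2m\rho_m .$$
For the $m$ independent cell labels, they give
$$E\max_\chi\Big|\sum_a\chi_a(n_a-m/K)\Big|\le C\sqrt{K_2m}\le Cm\rho_m .$$
The bound on $E\|F-r\|_\square$ follows. ∎

### Proof of Lemma 4.2

Write $k,A,m$ for $k_l,A_l,m_l$. Let $\|\cdot\|$ be the $L_2$ norm for the uniform probability on $S$, and let $\mathcal P$ be the operator that averages over cells of level $k$.

We first show that $\mathcal P$ retains a fixed share of $D$. This is a version of a lemma of Arias-Castro, Pelletier and Saligrama (2018). Let $b$ be a large constant power of two. For small $\varepsilon$ we have $k/b\ge J$, so $S$ is a union of boxes of level $k/b$.

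Let $\tilde D$ be a Taylor polynomial of $D$ on each box, so that $|D-\tilde D|\le\eta:=C(b/k)^s$. After rescaling a box to the unit cube, its cells have sides at most $4/b$. All norms on polynomials of bounded degree are equivalent, so $\|\tilde D-\mathcal P\tilde D\|\le\|\tilde D\|/2$ for large $b$. If $e(S)\ge A$, the choice of $k$ gives
$$\|\mathcal PD\|\ge\tfrac12\|D\|-\tfrac32\eta\ge\tfrac14\sqrt A .$$

The slab has $K'=k^d/J$ cells, of comparable volumes. Let $\mu$ and $\nu$ be the cell distributions of the unchanged and changed points. All their entries are at most $C/K'$. The entries of $\mu-\nu$ are the cell integrals of $D/|S|$. Put $\theta=\|\mu-\nu\|_2^2$. Then $\theta=0$ if $D=0$, and $\theta\ge c_0A/K'$ if $e(S)\ge A$, for a constant $c_0>0$.

The covariance matrix $\Sigma$ of $\hat\mu_1-\hat\nu_1$ has norm at most $C/(K'm)$ and trace at most $2/m$. Hence $EZ=\theta$ and
$$\operatorname{Var}Z=2(\mu-\nu)^{\mathsf T}\Sigma(\mu-\nu)+\operatorname{tr}\Sigma^2\le\frac{C\theta}{K'm}+\frac C{K'm^2}.$$
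Since $m\ge C'\sqrt{K'}/A$, Chebyshev's inequality bounds both error probabilities by $1/10$. Step 1 of the subroutine fails with probability at most $1/10$ if its constant is large, because $|S|\ge1/(2J)$. That step costs $O(Jm)$, and the others cost $O(m\log N)$. ∎

### Proof of Theorem 5.1

Let $C_n$ be the empirical distribution function of the normalized ranks, and let $\mathbb G_n(u,v)=\sqrt n\,(C_n(u,v)-uv)$. Since $|x-x'|=\int(\mathbf 1\{x\le u\}-\mathbf 1\{x'\le u\})^2du$, the V-statistic version of $\Omega_n^*$ equals
$$4\iint\big(C_n(u,v)-C_n(u,1)C_n(1,v)\big)^2\,du\,dv.$$
Under independence, the three sums in $\Omega_n^*$, divided by $n^2$, $n^3$ and $n^4$ respectively, tend to $1/9$. Expanding the denominators gives
$$n\Omega_n^*=4\iint\mathbb G_n^2-\tfrac19+o_P(1).\tag{B.2}$$

Let $\chi(u)=\sqrt2\cos\pi u$, and consider the copula density $1+\theta\chi(u)\chi(v)$ with $\theta=\tau/\sqrt n$. Its likelihood ratio has second moment at most $e^{\tau^2}$, so (B.2) holds under it as well. The process $\mathbb G_n$ converges to the Gaussian field with covariance $(u\wedge u'-uu')(v\wedge v'-vv')$ and mean $2\tau\pi^{-2}\sin\pi u\sin\pi v$ (Genest, Quessy and Rémillard 2006). Expanding in sines shows that $n\Omega_n^*$ converges in law to
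$$L_\tau=\frac4{\pi^4}\sum_{a,b\ge1}\frac{(Z_{ab}+\tau\mathbf 1\{a=b=1\})^2}{a^2b^2}-\frac19,$$
where the $Z_{ab}$ are independent standard normal variables.

*(1) implies (2).* Choose powers of two $k\to\infty$ with $k^2\le n$ and $n\log k=o(T_n)$. Repeated linear-time selection (Blum et al. 1973) splits each coordinate into $k$ rank groups at cost $O(n\log k)$. Partial sums of the resulting table give all $C_n(a/k,b/k)$ at cost $O(n+k^2)$.

Define $nS_n$ by the main terms of (B.2), with the integral replaced by its Riemann sum on this grid. The error is $o_P(1)$, by the boundedness in probability and asymptotic equicontinuity of $\mathbb G_n$. Only ranks are used, so the convergence is uniform in the marginals.

*(2) implies (1).* Suppose that $T_n=O(n)$ along a subsequence. We may assume $T_n\ge n$. Consider the test that rejects when
$$nS_n>x_\tau:=4\pi^{-4}(\tau-\sqrt\tau)^2-1/9 .$$
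Its rejection probabilities tend to $\alpha_\tau=P(L_0>x_\tau)$ under independence, and to $\beta_\tau=P(L_\tau>x_\tau)$ under the alternative. By (2) and the bound on the likelihood ratio, this convergence is uniform in the marginals. The limiting decision rules of Theorem 3.2 therefore have the same asymptotic rejection probabilities. They are based on $R$-partitions with $R/n$ bounded independently of $\tau$.

As $\tau\to\infty$, we have $\beta_\tau\to1$. Chernoff's bound gives $\log(1/\alpha_\tau)\ge(\frac12-o(1))\tau^2$. The divergence between the two limiting laws of the decision is thus at least
$$\beta_\tau\log(1/\alpha_\tau)-\log2\ge\big(\tfrac12-o(1)\big)\tau^2 .\tag{B.3}$$

We now bound this divergence from above by Lemma 3.3. We have $I(U_j;V_j)=\theta^2/2+O(\theta^3)$. Given $(\Pi,G_j)$, the pair $(U_j,V_j)$ has density $(f\otimes g)(1+\theta\chi\otimes\chi)/(1+z)$. Direct expansion gives
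$$\operatorname{Cov}\big(\chi(U_j),\chi(V_j)\mid\Pi,G_j\big)=\frac{\theta\operatorname{Var}_f\chi\,\operatorname{Var}_g\chi}{(1+z)^2}.$$

Put $v=\operatorname{Var}_f\chi$. The set where $\chi$ is within $2\sqrt v$ of its $f$-mean has $f$-probability at least $3/4$, and Lebesgue measure at most $Cv^{1/4}$. Hence $\operatorname{Ent}f\ge\frac3{16}\log(1/v)-C$, and likewise for $g$. By Pinsker's inequality, the conditional mutual information is at least
$$c\,\theta^2\exp\{-11(\operatorname{Ent}f+\operatorname{Ent}g)\}.$$
Given $G_j$, the piece $\pi$ has probability at least $w_\pi/2$. Jensen's inequality, (3.1) and (3.2) now give, as $n\to\infty$,
$$\mathrm{KL}(Q_\Pi\|P_\Pi)\le\big(\tfrac12-c\,e^{-44R/n}\big)\tau^2+o(1).$$
By data processing and convexity, the same bound holds for the randomized decision. This contradicts (B.3) for large fixed $\tau$. ∎
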